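# The Critical Temperature for Learning Read-once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Read-once majority formulas are easy to learn from uniformly random examples and cryptographically hard to learn under arbitrary distributions. We locate the boundary between these behaviors for examples drawn from an unknown Ising model. For zero-field models of degree at most $\Delta$ with couplings of magnitude at most $\beta$, such formulas, of any depth, are learnable in polynomial time if $(\Delta-1)\tanh\beta<1$. Under a standard cryptographic assumption they are not learnable if $(\Delta-1)\tanh\beta\ge1$. For ferromagnets on the square lattice, the boundary is Onsager's critical point. On the easy side we also allow bounded external fields in two further results: exact identification over any finite unate basis whenever every relevant variable has inverse-polynomial influence, and polynomial-time learning of constant-depth read-once AND/OR formulas.

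## 1 Introduction

This paper asks how much dependence among the input bits can be tolerated when a read-once formula is learned from random examples. Goldman, Kearns and Schapire [14] showed that read-once majority formulas are learnable under the uniform distribution, and exactly identifiable when their depth is logarithmic. They contrasted this with the cryptographic hardness of the same formulas under other distributions [17, 18]. Their easy distributions have independent bits, while the hard ones contain many exact copies of each bit. We study the range in between, using Ising models, and find a sharp boundary.

Our main result concerns two families of zero-field models with couplings of magnitude at most $\beta$. For models of maximum degree $\Delta\ge3$, define $\beta_c$ by $(\Delta-1)\tanh\beta_c=1$. For ferromagnets on subgraphs of the square lattice, let $\beta_c=\frac12\ln(1+\sqrt2)$. For each family we prove that *read-once majority formulas are learnable in polynomial time if and only if $\beta<\beta_c$*. The algorithm is given neither the graph nor the shape of the formula. The hardness result assumes that formulas are hard to predict under the uniform distribution, and holds even if the learner knows the distribution.

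The critical point itself is on the hard side, although Glauber dynamics for degree-$\Delta$ models still mixes in polynomial time there [7]. Polynomial mixing therefore does not suffice for learning.

For $\beta<\beta_c$ we give two more algorithms, both allowing bounded external fields. The first exactly identifies any read-once formula over unate gates of bounded fan-in, in time polynomial in $n$ and $1/\iota$, where $\iota$ is the least influence of a relevant variable. Any method needs $\Omega(1/\iota)$ examples. The second learns constant-depth read-once AND/OR formulas in polynomial time. For degree-$\Delta$ models this class also becomes hard when $\beta>\beta_c$, under a stronger assumption.

The tests of [14] compare observed statistics with exact values derived from the amplification function. With dependent inputs these identities fail. We replace independence by a much weaker property: events on disjoint sets of variables have probabilities that multiply *up to a constant power*. We then design tests that survive this loss, mostly by asking whether an event is impossible or has inverse-polynomial probability.

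Amplification returns in the hardness proof. At the critical point a block of $N$ variables has a random bias of about $N^{-1/4}$. A majority tree amplifies a bias $m$ using about $m^{-2.71}$ leaves. Since $2.71<4$, many disjoint trees fit in one block, and they all recover the same bit. A read-once formula can thus read that bit many times.

Schapire [26] extended the method of [14] to read-once AND/OR formulas under all product distributions. With membership queries, read-once formulas can be learned under any distribution [2, 3]. Kanade and Mossel [15] proposed learning under Markov random fields, and Chandrasekaran and Klivans [6] learn juntas under smoothed fields by first learning the graph. The closest recent work, by Chandrasekaran, Gaitonde, Moitra and Vasilyan [5] and by Feng, Yang, Yu and Zhang [13], carries low-degree approximation over to graphical models. That approach gives quasi-polynomial time for constant-depth circuits. It cannot handle majority formulas efficiently, since a complete majority tree has no good approximation of degree $n^{o(1)}$. We know of no earlier polynomial-time algorithm for these formulas under general Ising models at constant temperature.

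Finally, computational transitions in spin systems are known for counting, by Weitz [29] and Sly [27], and for learning to sample, by Risteski and Vuong [24]. Our reduction combines Sly's idea of storing a bit in the phase of a gadget with Valiant's amplification [28] and the substitution method of Kearns, Li, Pitt and Valiant [17].

## 2 Preliminaries

Boolean values are $\pm1$, with $1$ meaning true. A formula is *read-once* if no variable labels two leaves. A *majority formula* uses three-input majority gates and negations. A gate is *unate* if it becomes monotone after some inputs are negated. All our gates are unate, so we move negations to the leaves and assume that each gate is monotone and depends on all its inputs.

We identify a node with the subformula below it. Its *level* is its distance from the root, and its *size* is its number of leaves. Given a path in the formula, the *side inputs* of a gate on the path are its children off the path.

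A node $v$ is *pivotal* at $x$ if changing its value changes the output. This event, written $P_v$, depends only on variables outside $v$. We write $P_i$ for the event that $x_i$ is pivotal. The *influence* of $x_i$ under a distribution $\mu$ is $\mathrm{Inf}_i=\mu(P_i)$.

An *Ising model* is a distribution
$$\mu_{J,h}(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),$$
where $J$ is symmetric with zero diagonal. Its graph has an edge wherever $J_{ij}\ne0$. It has *zero field* if $h=0$. We consider two families, with $\beta_c$ as in the introduction:

- $\mathcal D(\Delta,\beta)$ consists of the zero-field models of maximum degree at most $\Delta$ with $|J_{ij}|\le\beta$.
- $\mathcal G(\beta)$ consists of the zero-field models on finite subgraphs of $\mathbb Z^2$ with $0\le J_{ij}\le\beta$.

A majority formula computes an odd function. In zero field, each of its subformulas therefore equals $1$ with probability exactly $1/2$.

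Our algorithms need only the following property. A model is *tame*, with constants $\lambda$ and $\chi$, if

1. $|h_i|+\sum_j|J_{ij}|\le\lambda$ for all $i$; and
2. the covariance matrix of $\mu_{tJ,h'}$ has norm at most $\chi$ for all $t\in[0,1]$ and $h'\in\mathbb R^n$.

Negating variables preserves tameness. We put
$$K=e^{2\lambda\chi},\qquad b=1/(1+e^{2\lambda}).$$
Given all other variables, $x_i$ takes each value with probability at least $b$. The exponents in our running times depend on $\lambda$ and $\chi$.

The learner receives independent examples $(x,f(x))$ with $x\sim\mu$. It *PAC-learns* if, with probability $1-\delta$ and in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, it outputs an efficiently evaluable hypothesis with error at most $\epsilon$ under $\mu$. It *exactly identifies* $f$ if the hypothesis equals $f$ everywhere. We write $\log$ for the base-2 logarithm.

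## 3 Tools for dependent inputs

In this section we show that subcritical models are tame, and then derive substitutes for independence and for hard-wiring. The first lemma collects known facts. Its degree-$\Delta$ case is a form of Weitz's self-avoiding walk argument [29].

**Lemma 3.1** *For $\beta<\beta_c$, the models in $\mathcal D(\Delta,\beta)$ and $\mathcal G(\beta)$ are tame with constants independent of $n$. They remain so when bounded fields are added.*

**Proof:** Condition 1 is clear. For condition 2 we bound the absolute row sums of the covariance matrix.

Consider a graph $G$ of degree at most $\Delta$, and let $\theta=\tanh\beta$. Let $R_G(j,i)$ be the supremum over all fields of
$$\tfrac12\big|\mathbf E[x_i\mid x_j=1]-\mathbf E[x_i\mid x_j=-1]\big|.$$
Then $|\mathrm{Cov}(x_i,x_j)|\le R_G(j,i)$ and $R_G(i,i)=1$.

Fixing $x_j=\pm1$ gives a model on $G-j$ in which the field at each neighbor $k$ is shifted by $\pm J_{jk}$. Pass from one model to the other one neighbor at a time. The step at $k$ changes $\mathbf E x_k$ by at most $2\theta$, and leaves the conditional law given $x_k$ unchanged. Hence, for $i\ne j$,
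$$R_G(j,i)\le\theta\sum_{k\sim j}R_{G-j}(k,i).$$
By induction, $R_G(j,i)$ is at most the sum of $\theta^{\text{length}}$ over self-avoiding paths from $j$ to $i$. Each row sum is thus at most $1+\Delta\theta/(1-(\Delta-1)\theta)$.

For a ferromagnet, covariances are nonnegative by the FKG inequality. Ding, Song and Sun [9] prove that, under any fields, they are at most their zero-field values. By Griffiths' inequality, those are at most the two-point function of $\mathbb Z^2$ at $\beta$, which is summable for $\beta<\beta_c$ [10]. ■

The next proof uses Eldan's stochastic localization [11], in the form applied to Ising models by Chen and Eldan [8].

**Lemma 3.2** *For a tame model $\mu$ there is a random product distribution $\nu$ such that every nonempty event $E$ satisfies*
$$-\ln\mu(E)\le\mathbf E[-\ln\nu(E)]\le-K\ln\mu(E).$$

**Proof:** Let $\Lambda=J+\lambda I$, so that $0\preceq\Lambda\preceq2\lambda I$. Draw $X\sim\mu$ and observe $Y_t=t\Lambda^{1/2}X+B_t$, where $B$ is an independent Brownian motion. The posterior law of $X$ is
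$$\mu_t(x)\propto\mu(x)\exp\big(\langle\Lambda^{1/2}x,Y_t\rangle-\tfrac t2x^{\mathsf T}\Lambda x\big).$$
This is an Ising model with couplings $(1-t)J$, so $\nu=\mu_1$ is a product distribution. Since $\mathbf E\nu=\mu$, the first inequality is Jensen's.

Let $\ell_t=-\ln\mu_t(E)$. Let $m_t$ be the mean of $\mu_t$, and let $m_t+v_t$ be the mean of $\mu_t(\cdot\mid E)$. The posterior obeys the localization equation
$$d\mu_t(E)=\mu_t(E)\,\langle\Lambda^{1/2}v_t,dW_t\rangle$$
for a Brownian motion $W$. As $v_t$ is bounded, Itô's formula gives
$$\frac d{dt}\mathbf E\ell_t=\tfrac12\mathbf E|\Lambda^{1/2}v_t|^2\le\lambda\,\mathbf E|v_t|^2.$$

The Hessian of $u\mapsto\ln\mathbf E_{\mu_t}e^{\langle u,x-m_t\rangle}$ is the covariance matrix of a model with couplings $(1-t)J$. This function is therefore at most $\chi|u|^2/2$, and
$$\langle u,v_t\rangle\le\ln\mathbf E_{\mu_t}\big[e^{\langle u,x-m_t\rangle}\mid E\big]\le\chi|u|^2/2+\ell_t.$$
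Taking $u=v_t/\chi$ gives $|v_t|^2\le2\chi\ell_t$. So $\frac d{dt}\mathbf E\ell_t\le2\lambda\chi\,\mathbf E\ell_t$, and $\mathbf E\ell_1\le K\ell_0$. ■

**Theorem 3.3** *Let $\mu$ be tame, and let $E_1,\dots,E_r$ depend on disjoint sets of variables. Then*
$$\prod_j\mu(E_j)^K\le\mu\Big(\bigcap_jE_j\Big)\le\prod_j\mu(E_j)^{1/K}.$$

**Proof:** We may assume the events are nonempty. Since $\nu$ is a product distribution, $-\ln\nu(\bigcap_j E_j)=\sum_j-\ln\nu(E_j)$. Take expectations and apply Lemma 3.2 to both sides. ■

The upper bound is of Brascamp–Lieb type; see [4] for related entropy inequalities. The lower bound is a relative of reverse hypercontractivity [21].

We turn to hard-wiring. Write $x^{S\leftarrow a}$ for $x$ with its coordinates in $S$ replaced by $a$. Keeping only the examples with $x_S=a$, as in [14], now biases the other variables. Importance weights remove the bias.

**Lemma 3.4** *Let $\mu$ be an unknown tame model, $S$ a set of constant size, and $T$ an efficiently decidable event that does not depend on $x_S$. Then*
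$$q(a)=\mu\big(T\cap\{f(x^{S\leftarrow a})=1\}\big)$$
*can be estimated within $\eta$, with probability $1-\delta$, in time polynomial in $n$, $1/\eta$ and $\log(1/\delta)$.*

**Proof:** We have
$$q(a)=\mathbf E\left[\frac{\mathbf 1\{x\in T,\ x_S=a,\ f(x)=1\}}{\mu(x_S=a\mid x_{S^c})}\right].$$
The denominator is at least $b^{|S|}$. By Hoeffding's inequality it suffices to compute it within a small multiple of $\eta$. For this we need the entries of $J$ and $h$ within a small multiple of $\eta/n$.

Under condition 1 of tameness, Klivans and Meka [20] estimate all entries of $J$ within any $\eta'$ in time polynomial in $n$, $1/\eta'$ and $\log(1/\delta)$. With $L_i=\sum_jJ_{ij}x_j$, the fields are then obtained from
$$e^{2h_i}=\mathbf E[\mathbf 1\{x_i=1\}e^{-L_i}]\,\big/\,\mathbf E[\mathbf 1\{x_i=-1\}e^{L_i}].$$
Both expectations lie between positive constants. ■

For $S=\{i\}$ we have $q(1)-q(-1)=\pm\mu(T\cap P_i)$, with the sign of the literal on $x_i$. We can therefore estimate influences and find the sign of each influential variable. Once a sign is known, we assume that the variable is unnegated.

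Each algorithm below makes polynomially many estimates, using fresh examples for each. We assume that all have the requested accuracy.

## 4 Exact identification over unate bases

In this section the target $f$ is a read-once formula whose gates have fan-in at most a constant $k$. The learner is given a lower bound $\iota$ on the influence of every relevant variable, and begins by finding these variables and their signs. If there are none, $f$ is constant.

The algorithm maintains a representation
$$f=F(g_1,\dots,g_m).$$
The $g_j$ are known monotone read-once formulas on disjoint variables. The outer function $F$ is an unknown monotone read-once formula of fan-in at most $k$ that depends on all its inputs. Initially the $g_j$ are the relevant variables. Each round merges several of them.

Let $U\subseteq\{1,\dots,m\}$ with $2\le|U|\le k$. Write $F(a,\cdot)$ for $F$ with its inputs in $U$ set to $a$. Choose one variable in each $g_j$ with $j\in U$, and let $S$ be the set chosen. Let $T_j$ be the event that the chosen variable is pivotal for $g_j$, and let $T=\bigcap_{j\in U}T_j$. On $T$, hard-wiring $S$ hard-wires these $g_j$. Define $q(a)$ as in Lemma 3.4.

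**Lemma 4.1** *Let $a\le a'$ coordinatewise. If $F(a,\cdot)=F(a',\cdot)$, then $q(a)=q(a')$. Otherwise $q(a')-q(a)\ge(b\iota)^{3k^2K}$.*

**Proof:** By monotonicity, $q(a')-q(a)$ is the probability that $T$ holds and the two restrictions differ. This proves the first claim. For the second, fix an assignment $w$ to the other inputs of $F$ on which they differ.

The paths from $U$ to the root form a tree. It has at most $k-1$ gates at which paths join, and its other gates form at most $2k-1$ chains. With its side inputs fixed, a chain computes either the identity or a constant. We impose the following conditions on $x$.

- Each $T_j$ holds.
- At each joining gate, every input off the tree has its value under $w$.
- Each chain that computes the identity under $w$ does so under $x$.
- In each other chain, take the highest gate that $w$ makes constant. Its side inputs have their values under $w$, and the part of the chain above it computes the identity.

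These conditions force the two restrictions to differ. They consist of at most $k+(k-1)(k-2)+(2k-1)k\le3k^2$ events on disjoint variables.

Each $T_j$, and each event that part of a chain computes the identity, contains $P_i$ for some relevant $x_i$. The event that a subformula has value $s$ contains $P_i\cap\{x_i=s\}$ for any of its variables. So every event has probability at least $b\iota$, and Theorem 3.3 finishes the proof. ■

Call $U$ a *module* if every $F(a,\cdot)$ equals either $F(\mathbf 1,\cdot)$ or $F(-\mathbf 1,\cdot)$. Since $-\mathbf 1\le a\le\mathbf 1$, Lemma 4.1 lets us test this.

**Theorem 4.2** *Under an unknown tame model, a read-once formula over unate gates of fan-in at most $k$, whose relevant variables all have influence at least $\iota$, can be exactly identified in time polynomial in $n$, $1/\iota$ and $\log(1/\delta)$.*

**Proof:** If $m\ge2$, the inputs of a deepest gate of $F$ form a module. So we find some module $U$ by testing all $O(n^k)$ sets.

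Let $G(a)=1$ if $F(a,\cdot)=F(\mathbf 1,\cdot)$, and $G(a)=-1$ otherwise. The tests give the truth table of $G$. It is monotone and depends on all its inputs, because $F$ does.

We have $F(a,w)=F'(G(a),w)$. Here $F'$ is obtained from $F$ by fixing all but one input in $U$ so that the remaining one is pivotal for $G$. Thus $F'$ is again a monotone read-once formula of fan-in at most $k$, and it depends on all its inputs. Replace the $g_j$ with $j\in U$ by $G$ applied to them. After fewer than $n$ rounds, $m=1$ and $g_1=f$. ■

Negating $x_i$ in the formula changes $f$ exactly on $P_i$. Exact identification therefore requires $\Omega(1/\mathrm{Inf}_i)$ examples. The theorem also covers AND and OR gates of any fan-in, since these split into binary gates.

**Corollary 4.3** *Under a tame zero-field model, read-once majority formulas of depth $d$ can be exactly identified in time polynomial in $n$, $2^d$ and $\log(1/\delta)$.*

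**Proof:** A leaf is pivotal if, at each gate above it, the first side input is $1$ and the second is $-1$. These are at most $2d$ events of probability $1/2$ on disjoint variables. By Theorem 3.3 we may take $\iota=4^{-Kd}$. ■

## 5 Learning majority formulas of unbounded depth

In this section $\mu$ is tame with zero field, and $f$ is any read-once majority formula. Deep subformulas can no longer be identified. Approximating them is dangerous, because the error may exceed the signal in a later test. We therefore use hypotheses that may abstain but never err, in the spirit of Rivest and Sloan [25].

The algorithm maintains a set of *known* nodes of $f$, some of which are *linked* to their parents. Every known gate has at least two linked children. For each known node $v$ we define $\hat v(x)\in\{1,-1,*\}$. At a leaf, $\hat v$ is the literal. At a gate, $\hat v=s$ if two linked children evaluate to $s\in\{\pm1\}$, and $\hat v=*$ otherwise. Thus $\hat v(x)$ is always $v(x)$ or $*$, and $\mu(\hat v=1)=\mu(\hat v=-1)$.

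We grow this structure by recognizing siblings. Let $u$ and $w$ be known nodes such that $\hat u$ and $\hat w$ read disjoint sets of variables. Let $x_i$ be read by neither, and put
$$\alpha_{\ne}=\mu(P_i\cap\{\hat u=1,\hat w=-1\}),\qquad \alpha_==\mu(P_i\cap\{\hat u=\hat w=1\}).$$
Both can be estimated by Lemma 3.4. If $u$ and $w$ are siblings and $x_i$ lies below the third child of their parent, then $\alpha_==0$. The next lemma is a converse.

**Lemma 5.1** *If $\alpha_{\ne}\ge\sigma>0$ and $u,w$ are not siblings, then $\alpha_=\ge(\sigma^3/64)^K$.*

**Proof:** Each of $P_i$, $\{\hat u=1\}$ and $\{\hat w=1\}$ has probability at least $\sigma$. The variable $x_i$ is not below $u$, since otherwise $\hat u=1$ would prevent it from being pivotal. Likewise it is not below $w$. So $u$ and $w$ lie within side inputs of the path from $x_i$ to the root.

Mark $u$ and $w$, or only the higher one if one lies below the other. Call a subformula *free* if it shares no leaf with a marked node. Given $\hat u=\hat w=1$, we can force the value of a side input $s$ by prescribing values of disjoint free subformulas:

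- If $s$ is free, one prescription forces either value.
- If $s$ is marked, its value is $1$.
- If $s$ is neither, and one child contains all its marked nodes, prescribing the other two children forces either value.
- If two children of $s$ contain marked nodes, we force one of them to $1$ as above and prescribe $1$ for the free child. This forces $s=1$ with at most three prescriptions.

At most two gates on the path have a side input that is not free. Since $u$ and $w$ are not siblings, we can force the two side inputs of each such gate to differ. This takes at most six prescriptions in all, each of probability $1/2$.

The event that the side inputs differ at all remaining gates contains $P_i$. This event, the prescriptions, $\{\hat u=1\}$ and $\{\hat w=1\}$ depend on disjoint variables, and together they imply $P_i$. Now apply Theorem 3.3. ■

We can now describe the algorithm. Let $\mathrm{ent}$ be the binary entropy function, and choose an integer $C\ge2$ so large that
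$$\frac{4^{-K}}K\Big(1-\frac1C\Big)-\mathrm{ent}\Big(\frac1C\Big)\ge\frac1{C-1}.\tag{1}$$
Put
$$H=\lceil C\log(4n/\epsilon)\rceil,\qquad\gamma=16^{-K},\qquad\sigma=\tfrac12\big(\gamma^24^{-H-C}n^{-2}\big)^K.$$
Note that $1/\sigma$ is polynomial in $n/\epsilon$.

1. Estimate the influences. Make known a set of relevant leaves, with their signs, that includes all those of influence at least $2\sigma$.
2. Test every triple $(u,w,i)$ as above in which $u$ and $w$ are not both linked. The test must accept if $\alpha_{\ne}\ge2\sigma$ and $\alpha_==0$. It must reject if $\alpha_{\ne}<\sigma$ or $\alpha_=\ge(\sigma^3/64)^K$.
3. If no triple is accepted, halt. Otherwise take an accepted triple. If one of $u,w$ is linked, link the other to the same parent. If neither is, create their parent and link both. Return to step 2.

By Lemma 5.1 all links are correct. No gate is created twice, since that would require four children. Each round adds a link, so there are $O(n)$ rounds. The next two lemmas describe the state at termination.

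**Lemma 5.2** *Every leaf of level at most $H+C$ is known. If $u,w$ are known siblings, their parent has level at most $H$, and $\mu(\hat u=1),\mu(\hat w=1)\ge\gamma$, then both are linked.*

**Proof:** The first claim follows from the influence bound in Corollary 4.3.

For the second, the third child has at most $n$ leaves, so it has a leaf $x_i$ within distance $\log n$. Apart from the parent of $u$ and $w$, at most $H+\log n$ gates lie above $x_i$. Prescribe opposite values for the side inputs of each. Theorem 3.3 gives $\alpha_{\ne}\ge(\gamma^24^{-H}n^{-2})^K\ge2\sigma$, while $\alpha_==0$. So the algorithm cannot halt with $u$ or $w$ unlinked. ■

To show that enough of the formula is found, we trade level against size. Define
$$\rho(v)=\mathrm{level}(v)+C\log\mathrm{size}(v).$$

**Lemma 5.3** *If $\rho(v)\le H$, then $v$ is known and $\mu(\hat v=*)\le2^{-1-(H-\rho(v))/C}$.*

**Proof:** We use induction on the size of $v$. Leaves are covered by Lemma 5.2, so let $v$ be a gate. Call a node $u$ in the subformula $v$ *near* if $\rho(u)\le H+C-1$.

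We claim that every near node $u$ is known and has $\mu(\hat u=1)\ge\gamma$. This is clear for leaves. If $u$ is a gate, its two smallest children each have at most half its size, so they have $\rho\le H$. By induction each is known and evaluates to $1$ with probability at least $1/4$. They are linked by Lemma 5.2, and Theorem 3.3 gives $\mu(\hat u=1)\ge16^{-K}$. This proves the claim. By Lemma 5.2 again, every near child of a near gate is linked.

Suppose $\hat v(x)=*$. We walk down from $v$. At a near gate evaluating to $*$, call a child *open* if it is unlinked or evaluates to $*$. There is at least one, and we move to a smallest one. If it was the only open child, the other two have different values. Otherwise the size at least halves. An open child that is near is again a gate evaluating to $*$. The walk therefore continues until it reaches a maximal node $u$ that is not near.

Fix such a $u$. Let $d$ be its distance from $v$, and let $r=\log(\mathrm{size}(v)/\mathrm{size}(u))$. Since $\rho(u)=\rho(v)+d-Cr$, we have
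$$d>Cr+(C-1)+(H-\rho(v)).\tag{2}$$
If the walk ends at $u$, the side inputs differ at all but at most $r\le d/C$ of the $d$ gates passed.

By the lower bound in Theorem 3.3, the side inputs of one gate differ with probability at most $1-4^{-K}\le2^{-4^{-K}}$. For different gates these events involve disjoint variables, so the upper bound applies to their intersection. There are at most $2^{\mathrm{ent}(1/C)d}$ choices of exceptional gates. By (1) and (2), the walk ends at $u$ with probability at most
$$2^{-d/(C-1)}\le\frac{\mathrm{size}(u)}{\mathrm{size}(v)}\,2^{-1-(H-\rho(v))/C}.$$
The possible endpoints have disjoint sets of leaves. Summing over them completes the induction. ■

**Theorem 5.4** *Read-once majority formulas of arbitrary depth are PAC-learnable under an unknown tame zero-field model.*

**Proof:** The root has $\rho\le C\log n$. By Lemma 5.3 it is known and abstains with probability at most $\epsilon/8$. Reading $*$ as $1$ turns the known nodes into $O(n)$ hypotheses, one of which has error at most $\epsilon/8$. Estimate their errors within $\epsilon/4$ and output the best. ■

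## 6 Learning AND/OR formulas of constant depth

In this section $\mu$ is any tame model, and $f$ is a read-once formula of constant depth $d$ with AND and OR gates of unbounded fan-in. We first recover the formula induced on the influential variables, and then prune it.

For a set $V$ of variables, form $f[V]$ as follows. Delete all subformulas with no variable in $V$, contract gates with one child, and merge adjacent gates of the same type.

**Lemma 6.1** *If all variables in $V$ have influence at least $\tau$, then $f[V]$ can be found in time polynomial in $n/\tau$.*

**Proof:** Apply Lemma 3.4 with $S=\{i,j\}$ and $T$ the whole space. The difference
$$q(1,1)-q(1,-1)-q(-1,1)+q(-1,-1)$$
is, up to sign, the probability that $f$ depends on both variables once the others are fixed. It is positive if their paths meet at an AND gate and negative if they meet at an OR gate.

The event in question says that all inputs off the two paths let their gates pass a signal. It is the intersection of two events on disjoint variables, one containing $P_i$ and the other $P_j$. Its probability is thus at least $\tau^{2K}$, and we can find every sign.

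The signs determine $f[V]$ in the usual way [16]. The children of an OR root are the connected components of the graph of AND pairs, and dually for an AND root. ■

Call a child *neutral* if it has value $1$ under an AND gate or $-1$ under an OR gate. Let $I(v)$ be the largest influence of a variable in $v$. Let $Q_w$ be the event that the gate $w$ is pivotal and all its children are neutral. Fixing the value of a pivotal variable shows that $\mu(Q_w)\ge bI(w)$.

**Lemma 6.2** *If $u$ is pivotal with probability at least $p$ and takes each value with probability at least $p$, then $I(u)\ge(p/n^d)^{(d+1)K}$.*

**Proof:** Suppose a gate takes each value with probability at least $m$. Then its children are all neutral with probability at least $m$, and some child takes each value with probability at least $m/n$. Descend in this way from $u$ to a leaf $x_j$. Then $P_j$ is an intersection of at most $d+1$ events on disjoint variables, each of probability at least $p/n^d$. Apply Theorem 3.3. ■

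**Theorem 6.3** *For each $d$, read-once AND/OR formulas of depth $d$ are PAC-learnable under an unknown tame model.*

**Proof:** Put $p_0=\epsilon/4$, $\tau_t=\frac12(p_t/n^d)^{(d+1)K}$ and $p_{t+1}=b\tau_t/(4n)$. By Lemma 6.2, if $u$ is a child of $w$, then
$$\mu(Q_w)\ge p_t\ \text{ and }\ I(u)<2\tau_t\quad\Longrightarrow\quad\mu(u\text{ is not neutral})<p_t.\tag{3}$$

Estimate all influences within $\tau_{d+1}/2$. If no estimate reaches $\tau_0$, then Lemma 6.2 shows that $f$ is within $\epsilon/4$ of a constant, and we output the more common label.

Otherwise let $V$ contain the variables whose estimates reach $\tau_{d+1}$, and find $f[V]$. Keep its root. Keep a node of level $t$ if its parent is kept and it contains a variable whose estimate reaches $\tau_t$. Every kept node contains a kept leaf, since the thresholds decrease. Output $f[W]$, where $W$ is the set of kept leaves.

This hypothesis equals $f$ whenever all maximal subformulas of $f$ that avoid $W$ are neutral. Let $u$ be such a subformula, with parent $w$. Note that $I(w)\ge\tau_d/2$.

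If $u$ avoids $V$, then (3) applies with $t=d+1$. Let $Z$ be the event that some $u$ of this kind is not neutral. Then $\mu(Z)\le np_{d+1}=b\tau_d/4$.

If $u$ meets $V$, then $w$ becomes part of a kept gate of $f[V]$, say at level $t$. The variables of $V$ in $u$ lie in discarded children of that gate, so $I(u)<2\tau_{t+1}$. Let $w_0$ be the highest gate of $f$ merged into it. Then $\mu(Q_{w_0})\ge b\tau_t/2$. At every gate of the opposite type between $w_0$ and $w$, all side inputs avoid $V$. Hence $Q_{w_0}\setminus Z\subseteq Q_w$, and $\mu(Q_w)\ge b\tau_t/4\ge p_{t+1}$. So (3) applies with index $t+1$.

In both cases $u$ fails to be neutral with probability at most $p_1\le\epsilon/n$. There are at most $n$ such subformulas. ■

## 7 Hardness at and beyond the critical point

In this section we show that the condition $\beta<\beta_c$ cannot be relaxed. We use the following assumption.

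**Assumption F.** *There are distributions over formulas $F$ on $\kappa$ inputs, with binary AND/OR gates, negations and depth $O(\log\kappa)$, such that no polynomial-size circuit, given uniformly random examples of $F$, predicts $F$ on a fresh uniform input with non-negligible advantage.*

Hardness of this kind was first proved by Kharitonov [19]. Assumption F holds if $NC^1$ contains pseudorandom functions, and hence if factoring Blum integers or the decisional Diffie–Hellman problem is hard for circuits [22].

We first construct blocks of variables with a large common bias. For a graph $G$ on $N$ vertices, let $\mu_G$ be the zero-field model with coupling $\beta$ on each edge, and let $M=\sum_ix_i$. Below, $c$ denotes a positive constant that may change from line to line. For degree $\Delta$, a bound of the same order as part (a) of the next lemma appears in [7]; we give a short proof of the form we need.

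**Lemma 7.1** *Let $N$ be a large even square.*

*(a) At $\beta=\beta_c$, each of the two families contains a model $\mu_G$ on $N$ vertices with $\mathbf EM^2\ge cN^{3/2}$.*

*(b) For $\beta>\beta_c$, the family $\mathcal D(\Delta,\beta)$ contains one with $\Pr[|M|\le cN]\le e^{-cN}$.*

**Proof:** For the lattice, take the $\sqrt N\times\sqrt N$ grid. Duminil-Copin and Tassion [10] show that at $\beta_c$, every finite $S\subset\mathbb Z^2$ and every $i\in S$ satisfy
$$\sum_{j\in S}\ \sum_{k\notin S,\,k\sim j}\tanh(\beta_c)\,\mathbf E_{\mu_S}[x_ix_j]\ge1.$$
Apply this to the boxes centered at $i$ that fit in the grid, and use Griffiths' inequality. For a constant fraction of the vertices $i$ we get $\sum_j\mathbf E[x_ix_j]\ge c\sqrt N$. All correlations are nonnegative, so (a) follows.

For degree $\Delta$, let $\theta=\tanh\beta$ and give each vertex $\Delta$ half-edges. Choose a perfect matching $G$ of the half-edges and a configuration $x$ jointly, with weight $\prod_{uv\in G}(1+\theta x_ux_v)$. Given the multigraph $G$, the law of $x$ is $\mu_G$.

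By Wick's formula, the total weight of $x$ is $\mathbf E\prod_u(g_1+\sqrt\theta\,x_ug_2)^\Delta$, for independent standard Gaussians $g_1,g_2$. In polar coordinates this is proportional to
$$\int_{-\pi/2}^{\pi/2}\prod_ua_{x_u}(t)\,dt,\qquad a_{\pm}(t)=(\cos t\pm\sqrt\theta\sin t)^\Delta.$$
Put $\varphi=(a_++a_-)/2$, $\psi=(a_+-a_-)/2$ and $Z=\int\varphi^N$. Summing over $x$ gives, for $u\ne v$,
$$\mathbf E[x_ux_v]=\frac1Z\int\psi^2\varphi^{N-2}.$$
Both integrands are nonnegative because $N$ is even. Near zero,
$$\varphi=1+\tfrac\Delta2\big((\Delta-1)\theta-1\big)t^2+O(t^4),\qquad\psi=\Delta\sqrt\theta\,t+O(t^3).$$

At the critical point $\varphi=1+O(t^4)$, so $Z\ge cN^{-1/4}$. The function $\psi$ can vanish only at $0$ and $\pm\pi/2$, and $|\varphi(\pm\pi/2)|\le\theta^{\Delta/2}$. Fix $\varphi_0\in(\theta^{\Delta/2},1)$. By compactness, $\psi^2/\varphi^2\ge ct^2$ wherever $|\varphi|\ge\varphi_0$. For a small constant $\eta$, the set where $|\varphi|<\varphi_0$ or $|t|\le\eta N^{-1/4}$ contributes at most half of $Z$. Hence $\mathbf E[x_ux_v]\ge cN^{-1/2}$, and $\mathbf EM^2\ge cN^{3/2}$.

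Above the critical point $\varphi>1$ somewhere, so $Z\ge e^{c'N}$ for some $c'>0$. Since $|a_+a_-|\le1$ and $|a_\pm|\le2^\Delta$, we have $|\prod_ua_{x_u}|\le2^{\Delta|M|}$. Thus $\Pr[|M|\le cN]\le\pi2^{\Delta cN}/Z$, which is exponentially small for small $c$.

It remains to select a simple graph. Condition on $x$. If a matching contains the pair $\{p,q\}$, take any other pair $\{p',q'\}$ and switch to $\{p,p'\},\{q,q'\}$. This changes the weight by a bounded factor, and the new matching determines the old. So a given pair occurs with probability $O(1/N)$, even conditionally on another pair. The number $Y$ of pairs of parallel edges therefore satisfies $\mathbf E[Y\mid x]\le C_0$ for a constant $C_0$.

In case (a), $\mathbf E[M^2(2C_0-Y)]\ge C_0\mathbf EM^2$. Some $G$ thus has $Y\le2C_0$ and $\mathbf E_{\mu_G}M^2\ge\frac12\mathbf EM^2$. In case (b), $Y\le2C_0$ with probability at least $1/2$, so some such $G$ has at most twice the average probability of $|M|\le cN$. Deleting loops and repeated edges changes all probabilities by a bounded factor. ■

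**Lemma 7.2** *At $\beta=\beta_c$, each family contains models $\mu_G$ on $N$ vertices with*
$$\Pr[|M|<N^{0.7}]=O(\kappa^{-3/2}),$$
*where $N$ is polynomial in $\kappa$ and may be taken larger than any given polynomial.*

**Proof:** Take $r=\kappa^3$ disjoint copies of the graph in Lemma 7.1(a), each on $N_0$ vertices. Zero-field ferromagnets satisfy $\mathbf EM^4\le3(\mathbf EM^2)^2$ [23]. By the Paley–Zygmund inequality, each copy has $|M|\ge cN_0^{3/4}$ with probability at least $1/12$. At least $r/24$ copies do so, except with probability $e^{-cr}$.

Given the absolute values, the signs of the copies are independent and uniform. By the Littlewood–Offord theorem [12], the total has absolute value below $cN_0^{3/4}$ with probability $O(r^{-1/2})$. If $N_0$ is a large enough polynomial in $\kappa$, then $cN_0^{3/4}\ge(rN_0)^{0.7}$. ■

Define the *phase* $z(x)$ of a block to be the sign of $M$, or $x_1$ if $M=0$. It is an odd function of $x$. We want many read-once copies of it. At the critical point a block may be almost unbiased with non-negligible probability, and the copies are then unreliable. We add a check that detects this.

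**Lemma 7.3** *Let $s$ and $N$ be polynomial in $\kappa$, let $0<m_0<1$, and suppose $N\ge C_1(s+\kappa)\kappa^4m_0^{-2.81}$ for a large constant $C_1$. For every distribution on $\{\pm1\}^N$ there are read-once majority formulas of depth $O(\log N)$ on disjoint variables, namely $s$ "copies" and $\kappa$ pairs of "probes", such that with probability $1-2^{-\Omega(\kappa)}$ both of the following hold:*

*(i) if the two probes agree in every pair, then all copies equal $z(x)$;*

*(ii) if $|M|\ge m_0N$, then all probes and copies equal $z(x)$.*

**Proof:** First let the bits be independent with mean $m$. Let $z$ be the sign of $m$, chosen arbitrarily if $m=0$. A level of majority gates maps the mean $m$ to $(3m-m^3)/2$. This multiplies $|m|$ by at least $1.48$ while $|m|\le0.2$. It also maps an error probability $\xi$ to at most $3\xi^2$, so $\lceil\log\kappa\rceil$ levels reduce error $1/10$ to at most $2^{-\kappa}$.

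Let a probe be a complete majority tree of height $\log_{1.48}(1/m_0)+\log\kappa+O(1)$. It errs with probability at most $2^{-\kappa}$ when $|m|\ge m_0$. Let a copy be a complete tree with $\lceil\log\kappa\rceil$ more levels. Each tree has $O(\kappa^4m_0^{-2.81})$ leaves, so they all fit.

If $|m|\ge m_0$, some tree differs from $z$ with probability at most $(s+2\kappa)2^{-\kappa}$. For arbitrary $m$, let $\xi\le1/2$ be the error of a probe. If $\xi\le1/10$, some copy errs with probability at most $s2^{-\kappa}$. If $\xi>1/10$, all pairs agree with probability at most $0.9^\kappa$.

Now fix $x$ and assign its coordinates to the leaves by a random permutation. The permuted string has the law of independent bits of mean $M(x)/N$, conditioned on having sum $M(x)$. This sum is the mode, so it has probability at least $1/(N+1)$. Our failure bounds thus grow by a factor of at most $N+1$. Average over $x$ and fix the best permutation. ■

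**Theorem 7.4** *Under Assumption F the following hold, even if the learner is given the distribution.*

*(a) For $\beta\ge\beta_c$, read-once majority formulas are not PAC-learnable over $\mathcal D(\Delta,\beta)$ or over $\mathcal G(\beta)$.*

*(b) For $\beta>\beta_c$, those of logarithmic depth cannot be learned over $\mathcal D(\Delta,\beta)$ in polynomial time to accuracy $1/2+1/\mathrm{poly}(n)$.*

*(c) If Assumption F holds for polynomial-size formulas of unbounded fan-in and constant depth $d_0$, then for $\beta>\beta_c$, read-once AND/OR formulas of depth $d_0+3$ are not PAC-learnable over $\mathcal D(\Delta,\beta)$.*

**Proof:** For (a) it suffices to treat $\beta=\beta_c$, since the families grow with $\beta$. Move the negations of $F$ to its leaves and add a variable $z_0$. Replace each $\mathrm{AND}(u,v)$ by $\mathrm{MAJ}(u,v,-z_0)$ and each $\mathrm{OR}(u,v)$ by $\mathrm{MAJ}(u,v,z_0)$. The resulting formula is odd and equals $F$ when $z_0=1$. It therefore computes
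$$z_0F(z_0z_1,\dots,z_0z_\kappa).$$
Let $s$ be a polynomial bound on its size.

Let $\mu$ consist of $\kappa+1$ independent blocks from Lemma 7.2, one for each $z_j$. Apply Lemma 7.3 to each block with $m_0=N^{-0.3}$. Its hypothesis holds for a large polynomial $N$, because $m_0^{-2.81}\le N^{0.85}$. Replace every occurrence of $z_j$ by its own copy from block $j$, obtaining a read-once formula $\Psi$. Then, for each pair $(p,p')$ of probes in turn, replace $\Psi$ by $\mathrm{MAJ}(p,-p',\Psi)$. Call the result $f$.

If all pairs agree, $f$ equals the original $\Psi$. Otherwise $f$ equals the first probe of the outermost disagreeing pair, a value that does not depend on $F$.

Given a uniform example $(w,F(w))$, choose $z_0$ uniformly and set $z_j=z_0w_j$. Draw each block from $\mu_G$, and negate it if necessary so that its phase is $z_j$. The resulting $x$ has law $\mu$. If some pair of probes disagrees, compute the label as just described. Otherwise use the label $z_0F(w)$. By Lemma 7.3(i), this label is $f(x)$ with probability $1-2^{-\Omega(\kappa)}$.

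Run a supposed learner on these examples with $\epsilon=\delta=1/10$, and let $g$ be its hypothesis. Transform a fresh $w$ in the same way and predict $z_0g(x)$. By Lemmas 7.2 and 7.3(ii), $f(x)=z_0F(w)$ with probability $1-o(1)$. The prediction is thus correct with probability at least $4/5-o(1)$. The samples from $\mu_G$ are independent of $F$ and of its examples, so by averaging they can be built into a circuit. This contradicts Assumption F.

For (b), use the blocks of Lemma 7.1(b), take $m_0$ to be a small constant, and omit the probes. The target has depth $O(\log n)$ and equals $z_0F(w)$ with probability $1-2^{-\Omega(\kappa)}$. Any inverse-polynomial advantage is therefore preserved.

For (c), use the same blocks with phases $w_j$, and replace each leaf of $F$ by a separate approximate-majority formula of Ajtai's type [1]. Choose $\ell=O(\log\kappa)$ with $(1+m_0)^\ell\ge\kappa$. Take an AND of $\kappa$ ORs, each of $2^\ell$ ANDs of $\ell$ distinct variables. On independent bits of mean at least $m_0$, this formula is false with probability at most $\kappa e^{-\kappa}$. On bits of mean at most $-m_0$, it is true with probability at most $\kappa^{-\kappa}$. The permutation argument of Lemma 7.3 and the simulation above then apply, with $z_0$ fixed to $1$. ■

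The hypothesis of (c) holds if factoring is subexponentially hard [19]. Lemma 3.1 and Theorems 5.4 and 7.4 together give our main result.

**Corollary 7.5** *Under Assumption F, for each of the families $\mathcal D(\Delta,\beta)$ and $\mathcal G(\beta)$, read-once majority formulas are PAC-learnable if and only if $\beta<\beta_c$. The "if" direction is unconditional.*

## 8 Summary

We have shown that read-once majority formulas remain learnable under dependent inputs throughout the subcritical range, and become hard exactly at the critical point. The algorithms use two properties of the distribution: probabilities of events on disjoint variables multiply up to a constant power, and local conditional probabilities can be estimated. The same properties give exact identification over unate bases and PAC-learning of constant-depth read-once AND/OR formulas.

We have not settled subcritical PAC-learning for AND/OR formulas of unbounded depth, or for majority formulas under nonzero fields. Theorem 4.2 covers these cases only when no relevant variable has negligible influence.

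## References

[1] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic*, 24, 1983.

[2] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40, 1993.

[3] N. Bshouty, T. Hancock, and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, 50, 1995.

[4] P. Caputo, Z. Chen, and D. Parisi. Factorizations of relative entropy using stochastic localization. arXiv:2503.19419, 2025.

[5] G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[6] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.

[7] X. Chen, Z. Chen, Y. Yin, and X. Zhang. Rapid mixing at the uniqueness threshold. arXiv:2411.03413, 2024.

[8] Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. arXiv:2203.04163, 2022.

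[9] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probability Theory and Related Fields*, 186, 2023.

[10] H. Duminil-Copin and V. Tassion. A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model. *Communications in Mathematical Physics*, 343, 2016.

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[12] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

[13] W. Feng, X. Yang, Y. Yu, and Y. Zhang. Learning $AC^0$ under locally sampleable graphical models. arXiv:2607.08303, 2026.

[14] S. Goldman, M. Kearns, and R. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM Journal on Computing*, 22, 1993.

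[15] V. Kanade and E. Mossel. MCMC learning. In *COLT*, 2015.

[16] M. Karchmer, N. Linial, I. Newman, M. Saks, and A. Wigderson. Combinatorial characterization of read-once formulae. *Discrete Mathematics*, 114, 1993.

[17] M. Kearns, M. Li, L. Pitt, and L. Valiant. On the learnability of Boolean formulae. In *STOC*, 1987.

[18] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41, 1994.

[19] M. Kharitonov. Cryptographic hardness of distribution-specific learning. In *STOC*, 1993.

[20] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[21] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

[22] M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 51, 2004.

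[23] C. Newman. Gaussian correlation inequalities for ferromagnets. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 33, 1975.

[24] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[25] R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

[26] R. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

[27] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[28] L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

[29] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.
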